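\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
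\newcommand{\cU}{\mathcal{U}}

\title{Online Rank-One Matrix Completion: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online rank-one matrix completion, each of $\sM$ users receives one of $\sN$ items in each of $\sT$ rounds and returns a noisy entry of an unknown rank-one matrix $\bP$. Jain and Pal obtained square-root regret for this problem by solving noisy matrix completion problems on adaptively chosen sub-matrices. We give an elementary proof of their guarantee, using a simpler algorithm that never estimates a matrix. It finds one informative item, groups the users by their reward for that item, and runs phased elimination in each group. The only concentration inequality needed is the sub-Gaussian tail bound. The result is also stronger. If the user vector is $\mu$-incoherent and the noise level is $\sigma$, the regret per user is $O(\sK\|\bP\|_\infty+\mu\sigma\sqrt{\sK\sT}\log(2\sM\sT))$, where $\sK=1+\sN/\sM$. Local incoherence and all conditions on the item vector are unnecessary. The first term is absorbed by the original bound whenever the logarithm counting its phases is non-negative, and we show that it cannot be omitted in general.
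\end{abstract}

\section{Introduction}

A recommendation system with a large catalogue cannot try every item on every user, so it has to transfer what it learns from one user to the others. \citet{jain2023online} formalized this task as online low rank matrix completion. There are $\sM$ users, $\sN$ items and $\sT$ rounds. Every user gets one item per round, and the mean rewards form an unknown low rank matrix $\bP$. Their main result (Theorem 2 of that paper) concerns rank one, $\bP=\bu\bv^\top$, with entries of either sign. It bounds the per-user regret of an algorithm called OCTAL by
\[
\widetilde O\Big(\|\bP\|_\infty\sqrt{\sT}+\mu^{3/2}\sigma\sqrt{\sT\max(1,\sN\sqrt{\sT}/\sM)}\Big),
\]
where $\sigma$ is the noise level, $\mu$ is an incoherence parameter and $\widetilde O(\cdot)$ hides logarithms. With enough users, this is informative even when $\sT\ll\sN$.

Their proof rests on the entry-wise error bound of \citet{chen2019noisy} for nuclear norm regularized least squares. That bound is extended to rectangular matrices by random splitting and the matrix Bernstein inequality, adapted to the online sampling model, and amplified by medians. An induction over phases then tracks three changing sets of users and their surviving items, and shows that the sub-matrices to be completed stay incoherent. We show that none of these steps is needed to obtain the guarantee.

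\medskip
\noindent\textbf{Our Techniques and Contributions:}
Our algorithm, ACE (Anchor, Cohort, Eliminate), has three stages. First, users try random items until one of them sees a reward of large magnitude; that item becomes the \emph{anchor}. Second, each user receives the anchor until its mean reward is known to within a few percent. This sorts the users into logarithmically many \emph{cohorts}, in which rows of $\bP$ agree up to a factor in $[15/16,1]$. Third, each cohort divides the items among its members and runs phased elimination. Cohorts never change and never interact, and each stage has a short, separate analysis.
\begin{itemize}[leftmargin=*,noitemsep]
\item We give a self-contained proof of the rank-one regret guarantee (Theorem~\ref{thm:main} and Corollary~\ref{cor:jp}). It is proved for ACE, which takes the same inputs as OCTAL. We do not re-analyze OCTAL itself.
\item The proof assumes only ordinary incoherence of $\bu$. It improves $\sN\sqrt{\sT}/\sM$ to $\sN/\sM$ and $\mu^{3/2}$ to $\mu$.
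\item We show that every algorithm pays $\Omega(\|\bP\|_\infty\min(\sT,\sN/\sM))$ when $\sN\ge2\sM$, however small the noise (Theorem~\ref{thm:lb}). The original statement needs this extra term when $\sN\gg\sM\sqrt{\sT}$ and the noise is very small. Our bound matches it up to a constant.
\end{itemize}

\noindent\textbf{Technical Challenges:}
There are two obstacles to grouping first and learning afterwards. The first, pointed out by \citet{jain2023online}, is that a user with small $|\bu_i|$ takes a long time to classify, and the others cannot afford to wait. We therefore start each cohort as soon as it forms. The second is that members of a cohort are not identical. Pooling their rewards creates a bias of a few percent, whereas the accuracy we eventually need is of order $\sT^{-1/2}$. The remedy is that each user reports the \emph{difference} between an item and a common surviving reference item. The bias is then a few percent of the current gap between surviving items, so it shrinks along with that gap. This is why a single rough estimate of each user suffices for the whole horizon.

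\subsection{Related Works}

The closest work is \citet{jain2023online}. Besides the model, we take three ideas from it: users of the same sign rank the items identically, a user who is still unclassified has little to lose, and classified users can eliminate items jointly. \citet{baby2024online} treat higher rank under a separability assumption. One of their algorithms calls a matrix completion oracle. The other avoids the oracle but assumes non-negative embeddings, which in rank one gives all users the same best item. \citet{jedra2024low} handle general low rank rewards with randomly arriving users by singular subspace estimation, at a polynomially larger cost in the dimensions.

A second line of work assumes that $\bP$ has few distinct rows. \citet{pal2023optimal} use matrix completion in this model, \citet{lee2023context} dispense with it, and \citet{lu2026optimal} obtain the optimal regret up to logarithms. The algorithms of \citet{lee2023context} are the nearest in spirit to ours. They probe random arms, test a promising arm on all contexts, split contexts by the reward of one arm, and share elimination within the parts. They also bucket contexts on a geometric scale, by arrival frequency. The square-root guarantees for this model do not give the rank-one theorem, since a rank-one matrix can have $\sM$ distinct rows.

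Our remaining ingredients also have precedents. Phased elimination is classical \citep{evendar2006action,auer2010ucb}. \citet{awerbuch2005improved} replaced spectral methods for recommendation by random probing and sharing. Describing a low rank matrix through a few well-chosen columns is the idea of skeleton approximation \citep{goreinov1997theory} and of the anchors of \citet{shah2020sample}. In rank-one bandits, where only the largest entry of $\bP$ is sought, \citet{katariya2017stochastic} eliminate using estimates that are known only up to scale, and \citet{zimmert2018factored} use reward differences. What we add is the reduction of the signed rank-one problem to independent cohorts, based on the observation that constant relative accuracy is enough.

\section{Problem Definition}\label{sec:def}

\paragraph{Notations:} Let $[n]=\{1,\dots,n\}$, and let $\bP_i$ be row $i$ of $\bP$. Logarithms are natural, and $O(\cdot)$ hides absolute constants only.

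\medskip
The unknown reward matrix is $\bP=\bu\bv^\top\ne0$, with $\bu\in\mathbb R^{\sM}$, $\bv\in\mathbb R^{\sN}$ and $\sN\ge2$. In round $t\in[\sT]$, the algorithm uses its earlier observations and its own random bits to choose an item $\rho_i(t)$ for every user $i$. It then observes the rewards $\bP_{i\rho_i(t)}+\bE_i^{(t)}$. The noise variables $\bE_i^{(t)}$ are independent of each other and of the random bits. They have mean zero and satisfy $\mathbb E\exp(s\bE_i^{(t)})\le\exp(\sigma^2s^2/2)$ for all real $s$, where $\sigma>0$.

The \emph{loss} of recommending $j$ to $i$ is $\max_{j'}\bP_{ij'}-\bP_{ij}$, and the regret is the expected total loss per user:
\[
\Reg(\sT)=\frac1{\sM}\,\mathbb E\sum_{t\in[\sT]}\sum_{i\in[\sM]}\Big(\max_{j}\bP_{ij}-\bP_{i\rho_i(t)}\Big).
\]
Put $b_i=\max_j|\bP_{ij}|=|\bu_i|\,\|\bv\|_\infty$ and $\sB=\|\bP\|_\infty=\max_ib_i$. Any recommendation to user $i$ has loss at most $2b_i\le2\sB$.

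A vector $\mathbf x\in\mathbb R^m$ is \emph{$\mu$-incoherent} if $\|\mathbf x\|_\infty\le\sqrt{\mu/m}\,\|\mathbf x\|_2$. If $\bu$ is $\mu$-incoherent, then $\mu\ge1$ and
\begin{equation}\label{eq:inc}
\sum_i b_i\ \ge\ \frac1{\sB}\sum_ib_i^2\ =\ \sB\,\frac{\|\bu\|_2^2}{\|\bu\|_\infty^2}\ \ge\ \frac{\sM\sB}{\mu}.
\end{equation}
Like OCTAL, our algorithm is given $\sM,\sN,\sT,\sigma,\sB$ and $\mu$. Every procedure below simply halts when round $\sT$ ends.

\section{Preliminaries}\label{sec:prelim}

Set $\sL=\log(2\sM\sT^3)$ and, for $\epsilon>0$, set $n(\epsilon)=1+\lfloor2\sigma^2\sL/\epsilon^2\rfloor$. An \emph{$\epsilon$-measurement} of $\bP_{ij}$ is the average reward over $n(\epsilon)$ consecutive rounds in which $j$ is recommended to $i$.

\begin{lemma}\label{lem:clean}
There is an event $\cE$, determined by the noise alone and of probability at least $1-1/\sT$, on which every $\epsilon$-measurement, for every $\epsilon>0$, has error at most $\epsilon$.
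\end{lemma}

In each stage, the number of recommendations is limited both by the horizon and by the number of measurements taken. We combine the two limits using $\min(\alpha,\beta)\le\sqrt{\alpha\beta}$: for all $x,y\ge0$,
\begin{equation}\label{eq:min}
\min\big(x,\;y\,n(\epsilon)\big)\ \le\ y+\min\Big(x,\;\frac{2y\sigma^2\sL}{\epsilon^2}\Big)\ \le\ y+\frac{\sigma}{\epsilon}\sqrt{2xy\sL}.
\end{equation}

\section{Elimination Algorithm for One Cohort}\label{sec:cohort}

We begin with a group of users whose rows are nearly equal in the multiplicative sense.

\begin{defn}[Cohort]
A set $\cC\subseteq[\sM]$ is a cohort if the row $\bw$ of one of its members satisfies $\bP_i=\gamma_i\bw$ with $\gamma_i\in[15/16,1]$ for all $i\in\cC$. We write $b_{\cC}=\|\bw\|_\infty=\max_{i\in\cC}b_i$.
\end{defn}

Algorithm~\ref{alg:elim} knows neither $\bw$ nor the factors $\gamma_i$. Apart from the division of the items among users, it differs from ordinary phased elimination only in the subtraction in Step~\ref{step:score}.

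\begin{algorithm}[ht]
\caption{\textsc{Eliminate}}\label{alg:elim}
\begin{algorithmic}[1]
\REQUIRE A set $\cC$ of $m\ge1$ users.
\STATE Set $\cA_0=[\sN]$.
\FOR{phases $k=0,1,2,\dots$}
\STATE Set $\Delta_k=2^{1-k}\sB$ and pick any reference item $c\in\cA_k$. Give each $j\in\cA_k$ an owner $i(j)\in\cC$, with at most $\lceil\sN/m\rceil$ items per owner.
\STATE During the next $(1+\lceil\sN/m\rceil)\,n(\Delta_k/32)$ rounds, take for every $i\in\cC$ a $(\Delta_k/32)$-measurement $\widehat\bP_{ij}$ for $j=c$ and for each item $j$ owned by $i$. Recommend $c$ in any spare rounds.
\STATE Give each $j\in\cA_k$ the score $s_j=\widehat\bP_{i(j)j}-\widehat\bP_{i(j)c}$.\label{step:score}
\STATE Set $\cA_{k+1}=\{j\in\cA_k: s_j\ge\max_{j'\in\cA_k}s_{j'}-\Delta_k/4\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:cohort}
Run Algorithm~\ref{alg:elim} on a cohort $\cC$ of $m$ users, starting in any round. On $\cE$, the total loss of its recommendations is
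\[
O\Big((m+\sN)\sqrt{\sB\,b_{\cC}}+\sigma\sqrt{m(m+\sN)\sT\sL}\Big).
\]
\end{thm}

Lemma~\ref{lem:clean} and Theorem~\ref{thm:cohort} are proved in Appendix~\ref{app:first}.

\section{ACE Algorithm}\label{sec:main}

\begin{algorithm}[ht]
\caption{\textsc{ACE (Anchor, Cohort, Eliminate)}}\label{alg:ace}
\begin{algorithmic}[1]
\REQUIRE $\sM,\sN,\sT,\sigma,\sB,\mu$.
\STATE Set $\epsilon_0=\sB/(8\mu)$, $\sQ=\lceil50\log(2\mu\sT)\rceil$, and $\theta_\ell=0.98^\ell\,\sB$ for all integers $\ell$.
\STATE \textbf{Anchor.} Repeat the following trial: every user draws an independent uniformly random item, and we take an $\epsilon_0$-measurement of the corresponding entry. Stop after the first trial in which some measurement has absolute value at least $3\epsilon_0$. Let $a$ be the item of one such measurement.\label{step:anchor}
\STATE \textbf{Cohort.} Set $\cU=[\sM]$. From now on, recommend $a$ to every user for as long as that user is in $\cU$.\label{step:wait}
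\FOR{$\ell=1,\dots,\sQ$}
\STATE Wait until $n(\theta_\ell/50)$ rounds have passed since the end of Step~\ref{step:anchor}; this may need no new round. For $i\in\cU$, let $z_i$ be the resulting $(\theta_\ell/50)$-measurement of $\bP_{ia}$.
\STATE Remove from $\cU$ the sets $\cC_\ell^+=\{i\in\cU:z_i\ge\theta_\ell\}$ and $\cC_\ell^-=\{i\in\cU:z_i\le-\theta_\ell\}$.\label{step:split}
\STATE \textbf{Eliminate.} On each of these sets that is non-empty, start a separate copy of Algorithm~\ref{alg:elim}. It runs for all remaining rounds, in parallel with everything else.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Algorithm Overview:}
Algorithm~\ref{alg:ace} splits the users of an arbitrary rank-one instance into cohorts. If $\bv_a\ne0$, then $\bP_{ij}=\bP_{ia}\bv_j/\bv_a$ for all $i,j$. So users form a cohort as soon as their mean rewards for the single item $a$ have the same sign and nearly the same size. Step~\ref{step:anchor} finds an item with $|\bv_a|\ge\|\bv\|_\infty/(4\mu)$. The loop then lowers a threshold by two percent at a time, and the users who cross it together, with the same sign, become a cohort. User $i$ waits about $\sigma^2\sL/\bP_{ia}^2$ rounds and loses $O(\mu|\bP_{ia}|)$ in each, so those who wait longest have the least to lose per round. Our main result is the following.

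\begin{thm}\label{thm:main}
Let $\bP=\bu\bv^\top$, where $\bu$ is $\mu$-incoherent, and put $\sK=1+\sN/\sM$. Then Algorithm~\ref{alg:ace} satisfies
\[
\Reg(\sT)=O\Big(\sB\sK+\sigma\big(\mu+\sqrt{\log\sT}\big)\sqrt{\sK\sT\log(2\sM\sT)}\Big).
\]
\end{thm}

We now compare this with Theorem 2 of \citet{jain2023online}. That theorem assumes the following:
\begin{itemize}[leftmargin=*,noitemsep]
\item every sub-vector of $\bu$ with at least $\sM/\sqrt{\sT}$ coordinates is $\mu$-incoherent (local incoherence);
\item $\bv$ is $\mu$-incoherent, and $|\min_j\bv_j|=\Theta(|\max_j\bv_j|)$;
\item $\sM\ge\sqrt{\sT}$, and $d=\min(\sM,\sN)$ satisfies $d=\Omega(\mu\log d)$.
\end{itemize}
Its conclusion is
\begin{equation}\label{eq:jp}
\Reg(\sT)=O\big(\sB\sqrt{\sT}+\sJ\sqrt{\sT\sV}\big),\qquad
\sV=\max\Big(1,\frac{\sN\sqrt{\sT}}{\sM}\Big)\sigma^2\mu^3\log^2(\sM\sN\sT),
\end{equation}
where $\sJ=O(\log\Lambda)$ and $\Lambda=\sqrt{\sT/\sV}\,\min(\sB,\sigma\sqrt\mu/\log\sN)$. The factor $\sJ$ counts phases, and the last step of their proof absorbs a term $\sqrt{\sT\sV}$ into $\sJ\sqrt{\sT\sV}$. We therefore read it as $\sJ=\max(1,\log\Lambda)$.

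\begin{coro}[The guarantee of Jain and Pal]\label{cor:jp}
Under the assumptions just listed, Algorithm~\ref{alg:ace} satisfies
\begin{equation}\label{eq:cor}
\Reg(\sT)=O\big(\sB+\sqrt{\sT\sV}+\sB\min(\sT,\sN/\sM)\big).
\end{equation}
In particular, \eqref{eq:jp} holds, even with $\sJ=1$, whenever $\log\Lambda\ge0$. The same is true whenever $\sN\le\sM\sqrt{\sT}$, and whenever $\sigma\ge\sB\sT^{-1/4}$.
\end{coro}

Outside these cases the last term of \eqref{eq:cor} can exceed the bound \eqref{eq:jp}, but no algorithm avoids that term.

\begin{thm}\label{thm:lb}
Let $\sN\ge2\sM$. For every noise distribution and every algorithm, there is a rank-one matrix with entries $\pm\sB$ on which $\Reg(\sT)\ge\sB\min(\sT,\lfloor\sN/(2\sM)\rfloor)$. This matrix satisfies the listed conditions on $\bu$ and $\bv$ for every $\mu\ge1$.
\end{thm}

\begin{rmk}[Range of validity of the original bound]
Take $\sM=\sT$, $\sN=2\sT^2$, $\mu=1$ and $\sigma\to0$, so that $\log\Lambda<0$. Then \eqref{eq:jp} would give regret $O(\sB\sqrt{\sT})$, while Theorem~\ref{thm:lb} gives at least $\sB\sT$. So \eqref{eq:jp} cannot hold for all parameters. On the other hand, in any range of parameters where some algorithm guarantees \eqref{eq:jp}, Theorem~\ref{thm:lb} shows that the last term of \eqref{eq:cor} is absorbed by \eqref{eq:jp}; for $\sN<2\sM$ this is trivial. Thus ACE attains \eqref{eq:jp} wherever it is attainable.
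\end{rmk}

\begin{rmk}[Inputs and optimality]
The proof of Theorem~\ref{thm:main} needs only $\sB\ge\|\bP\|_\infty$ and $\sum_ib_i\ge\sM\sB/\mu$. Hence $\sB$ may overestimate $\|\bP\|_\infty$, provided that $\mu$ is increased by the same factor. For $\sM\le\sN\le\sM\sT$ and constant $\sB,\sigma,\mu$, the theorem matches the $\Omega(\sqrt{\sN\sT/\sM})$ lower bound of \citet{jain2023online} up to a logarithmic factor.
\end{rmk}

The results of this section are proved in Appendix~\ref{app:second}.

\section{Conclusions}

Square-root regret in the rank-one problem does not require an accurate estimate of the reward matrix. It is enough to learn one number per user to constant relative accuracy, and then to compare items through differences. We have not determined whether the factor $\mu$ in Theorem~\ref{thm:main}, or the knowledge of the scale $\sB$, can be removed. Our argument is also specific to rank one, because it relies on a single column determining every row up to a common vector.

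\begin{thebibliography}{99}

\bibitem[Auer and Ortner(2010)]{auer2010ucb}
P.~Auer and R.~Ortner.
UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem.
\emph{Periodica Mathematica Hungarica}, 61:55--65, 2010.

\bibitem[Awerbuch et~al.(2005)]{awerbuch2005improved}
B.~Awerbuch, B.~Patt-Shamir, D.~Peleg, and M.~Tuttle.
Improved recommendation systems.
In \emph{SODA}, 2005.

\bibitem[Baby and Pal(2024)]{baby2024online}
D.~Baby and S.~Pal.
Online matrix completion: A collaborative approach with hott items.
arXiv:2408.05843, 2024.

\bibitem[Chen et~al.(2020)]{chen2019noisy}
Y.~Chen, Y.~Chi, J.~Fan, C.~Ma, and Y.~Yan.
Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization.
\emph{SIAM Journal on Optimization}, 30(4):3098--3121, 2020.

\bibitem[Even-Dar et~al.(2006)]{evendar2006action}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
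Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
\emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem[Goreinov et~al.(1997)]{goreinov1997theory}
S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin.
A theory of pseudoskeleton approximations.
\emph{Linear Algebra and its Applications}, 261:1--21, 1997.

\bibitem[Jain and Pal(2022)]{jain2023online}
P.~Jain and S.~Pal.
Online low rank matrix completion.
arXiv:2209.03997, 2022.

\bibitem[Jedra et~al.(2024)]{jedra2024low}
Y.~Jedra, W.~R\'eveillard, S.~Stojanovic, and A.~Proutiere.
Low-rank bandits via tight two-to-infinity singular subspace recovery.
arXiv:2402.15739, 2024.

\bibitem[Katariya et~al.(2017)]{katariya2017stochastic}
S.~Katariya, B.~Kveton, C.~Szepesv\'ari, C.~Vernade, and Z.~Wen.
Stochastic rank-1 bandits.
In \emph{AISTATS}, 2017. arXiv:1608.03023.

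\bibitem[Lee et~al.(2023)]{lee2023context}
C.-W. Lee, Q.~Liu, Y.~Abbasi-Yadkori, C.~Jin, T.~Lattimore, and C.~Szepesv\'ari.
Context-lumpable stochastic bandits.
In \emph{NeurIPS}, 2023. arXiv:2306.13053.

\bibitem[Lu and Zhang(2026)]{lu2026optimal}
C.~Lu and Z.~Zhang.
Optimal online regret for context-lumpable bandits.
arXiv:2610.18258, 2026.

\bibitem[Pal et~al.(2023)]{pal2023optimal}
S.~Pal, A.~S. Suggala, K.~Shanmugam, and P.~Jain.
Optimal algorithms for latent bandits with cluster structure.
In \emph{AISTATS}, 2023. arXiv:2301.07040.

\bibitem[Shah et~al.(2020)]{shah2020sample}
D.~Shah, D.~Song, Z.~Xu, and Y.~Yang.
Sample efficient reinforcement learning via low-rank matrix estimation.
In \emph{NeurIPS}, 2020.

\bibitem[Zimmert and Seldin(2018)]{zimmert2018factored}
J.~Zimmert and Y.~Seldin.
Factored bandits.
In \emph{NeurIPS}, 2018. arXiv:1807.01488.

\end{thebibliography}

\appendix

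\section{Missing Proofs in Sections~\ref{sec:prelim} and~\ref{sec:cohort}}\label{app:first}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
Let $\cE$ be the event that $|\sum_{t\in I}\bE_i^{(t)}|\le\sigma\sqrt{2\sL|I|}$ for every user $i$ and every interval $I\subseteq[\sT]$. There are at most $\sM\sT^2$ such inequalities. By the sub-Gaussian tail bound, each fails with probability at most $2e^{-\sL}=1/(\sM\sT^3)$. On $\cE$, an $\epsilon$-measurement has error at most $\sigma\sqrt{2\sL/n(\epsilon)}\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cohort}]
Let $j^\star$ maximize $\bw_j$. It is a best item for every member of $\cC$. We show by induction on $k$ that
\begin{equation}\label{eq:inv}
j^\star\in\cA_k\qquad\text{and}\qquad\bw_{j^\star}-\bw_j\le\Delta_k\quad\text{for all }j\in\cA_k.
\end{equation}
This holds for $k=0$ because $\Delta_0=2\sB$. Suppose it holds for $k$. Since $c\in\cA_k$, every $j\in\cA_k$ has $|\bw_j-\bw_c|\le\Delta_k$. The score $s_j$ is within $2\Delta_k/32$ of $\gamma_{i(j)}(\bw_j-\bw_c)$, and so
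\[
|s_j-(\bw_j-\bw_c)|\ \le\ \frac{\Delta_k}{16}+(1-\gamma_{i(j)})\,|\bw_j-\bw_c|\ \le\ \frac{\Delta_k}{8}.
\]
Hence $s_{j^\star}-s_j$ is within $\Delta_k/4$ of $\bw_{j^\star}-\bw_j\ge0$. It follows that $j^\star$ survives. It also follows that every survivor $j$, having $s_{j^\star}-s_j\le\Delta_k/4$, satisfies $\bw_{j^\star}-\bw_j\le\Delta_k/2=\Delta_{k+1}$. This proves \eqref{eq:inv}.

Phase $k$ makes at most $\min\big(m\sT,(2m+\sN)\,n(\Delta_k/32)\big)$ recommendations. By \eqref{eq:inv}, each has loss at most $\min(\Delta_k,2b_{\cC})\le\sqrt{2b_{\cC}\Delta_k}$. Put $Y=2^{11}(2m+\sN)\sigma^2\sL$. The first inequality in \eqref{eq:min} then bounds the loss of the phase by
\[
(2m+\sN)\sqrt{2b_{\cC}\Delta_k}+\min\big(m\sT\Delta_k,\;Y/\Delta_k\big).
\]
The first terms form a geometric series with sum $O((m+\sN)\sqrt{\sB b_{\cC}})$. The second terms, split at $\Delta_k=\sqrt{Y/(m\sT)}$, form two geometric series with total at most $4\sqrt{m\sT Y}$.
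\end{proof}

\section{Missing Proofs in Section~\ref{sec:main}}\label{app:second}

For the next two lemmas, fix a realization of the noise in $\cE$. All measurements are then accurate. The only randomness left is in the items drawn in Step~\ref{step:anchor} of Algorithm~\ref{alg:ace}, which are still independent and uniform.

\begin{lemma}[Anchor]\label{lem:anchor}
The expected total loss in Step~\ref{step:anchor} is $O\big(\sB(\sM+\sN)+\mu\sigma\sqrt{\sM(\sM+\sN)\sT\sL}\big)$. If the step ends, then $\kappa:=\|\bv\|_\infty/|\bv_a|\le4\mu$.
\end{lemma}

\begin{proof}
If the step ends, some user $i$ has $|\bP_{ia}|\ge2\epsilon_0=\sB/(4\mu)$. Therefore $\kappa=b_i/|\bP_{ia}|\le4\mu$.

Call user $i$ \emph{heavy} if $b_i\ge4\epsilon_0=\sB/(2\mu)$, and let $h$ be the number of heavy users. By \eqref{eq:inc}, the other users account for at most half of $\sum_ib_i$, so $\sum_ib_i\le2h\sB$. Thus $h\ge1$, and the total loss in any one round is at most $4h\sB$.

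Fix an item $j^\circ$ with $|\bv_{j^\circ}|=\|\bv\|_\infty$. A trial in which a heavy user draws $j^\circ$ is the last one. In each trial, independently, this happens with probability
\[
1-(1-1/\sN)^h\ \ge\ 1-e^{-h/\sN}\ \ge\ \frac{h}{h+\sN}.
\]
So the expected number of trials is at most $(h+\sN)/h$, and their expected loss is at most $4\sB(h+\sN)\,n(\epsilon_0)$. The loss also never exceeds $2\sB\sM\sT$. By \eqref{eq:min}, its expectation is at most
\[
4\sB\min\big(\sM\sT,(\sM+\sN)\,n(\epsilon_0)\big)\ \le\ 4\sB(\sM+\sN)+32\mu\sigma\sqrt{2\sM(\sM+\sN)\sT\sL}.\qedhere
\]
\end{proof}

\begin{lemma}[Cohorts]\label{lem:sort}
Each user loses $O(\sB+\mu\sigma\sqrt{\sT\sL})$ while in $\cU$. The non-empty sets $\cC$ removed in Step~\ref{step:split} are cohorts, and they satisfy $\sum_{\cC}\sqrt{b_{\cC}}=O(\sqrt{\sB})$.
\end{lemma}

\begin{proof}
Row $i$ of $\bP$ is $\bP_{ia}\bv^\top/\bv_a$, so $b_i=\kappa|\bP_{ia}|$. If $i\in\cU$ at the start of iteration $\ell$, then
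\begin{equation}\label{eq:upper}
|\bP_{ia}|\le\theta_{\ell-2},\qquad\text{and hence}\qquad b_i\le4\mu\theta_{\ell-2}\le5\mu\theta_\ell.
\end{equation}
For $\ell=1$ this holds because $\theta_{-1}\ge\sB$. For $\ell\ge2$, the user was not removed in iteration $\ell-1$, so $|\bP_{ia}|\le1.02\,\theta_{\ell-1}\le\theta_{\ell-2}$.

Let $\ell$ be the last iteration that starts with $i\in\cU$. Up to the end of that iteration, user $i$ spends at most $\min(\sT,n(\theta_\ell/50))$ rounds in $\cU$. By \eqref{eq:min} and \eqref{eq:upper}, the loss in these rounds is at most
\[
2b_i\Big(1+\frac{50\sigma}{\theta_\ell}\sqrt{2\sT\sL}\Big)\ \le\ 2\sB+500\mu\sigma\sqrt{2\sT\sL}.
\]
A user who is still in $\cU$ after iteration $\sQ$ loses at most a further $2b_i\sT\le10\mu\theta_{\sQ}\sT\le5\sB$, because $\theta_{\sQ}\le\sB e^{-\sQ/50}\le\sB/(2\mu\sT)$. This proves the first claim.

By the removal rule and \eqref{eq:upper}, every $i\in\cC_\ell^\pm$ satisfies
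\[
\theta_{\ell+1}\ \le\ \pm\bP_{ia}\ \le\ \theta_{\ell-2}.
\]
Since $0.98^3>15/16$, a non-empty $\cC=\cC_\ell^\pm$ is a cohort, with $\bw$ the row of a member maximizing $|\bP_{ia}|$. Moreover, $\kappa\theta_{\ell+1}\le b_{\cC}\le\kappa\theta_{\ell-2}$. If $\ell_0$ is the first iteration that produces a cohort, then $\kappa\theta_{\ell_0+1}\le\sB$. So each of the at most two cohorts of iteration $\ell\ge\ell_0$ has $b_{\cC}\le0.98^{\ell-\ell_0-3}\,\sB$, and a geometric series gives $\sum_{\cC}\sqrt{b_{\cC}}=O(\sqrt{\sB})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:clean}, the complement of $\cE$ contributes at most $2\sB\sT\cdot(1/\sT)=2\sB$ to the regret. Now fix the noise in $\cE$. Every recommendation is made in Step~\ref{step:anchor}, or to a user in $\cU$, or by a copy of Algorithm~\ref{alg:elim}. Lemmas~\ref{lem:anchor} and~\ref{lem:sort} bound the expected total loss of the first two kinds by
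\[
O\Big(\sB(\sM+\sN)+\mu\sigma\sqrt{\sM(\sM+\sN)\sT\sL}\Big).
\]
There are at most $2\sQ$ cohorts and they are disjoint, so $\sum_{\cC}\sqrt{|\cC|}\le\sqrt{2\sQ\sM}$ by Cauchy--Schwarz. Theorem~\ref{thm:cohort} and Lemma~\ref{lem:sort} bound the total loss of the third kind by
\[
O\Big((\sM+\sN)\sqrt{\sB}\sum_{\cC}\sqrt{b_{\cC}}+\sigma\sqrt{(\sM+\sN)\sT\sL}\sum_{\cC}\sqrt{|\cC|}\Big)
=O\Big(\sB(\sM+\sN)+\sigma\sqrt{\sQ\,\sM(\sM+\sN)\sT\sL}\Big).
\]
Adding and dividing by $\sM$ gives $\Reg(\sT)=O\big(\sB\sK+\sigma(\mu+\sqrt{\sQ})\sqrt{\sK\sT\sL}\big)$. Finally, $\sqrt{\sQ}=O(\mu+\sqrt{\log\sT})$ and $\sL\le3\log(2\sM\sT)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jp}]
Local incoherence, applied to the full set of coordinates, says that $\bu$ is $\mu$-incoherent. So Theorem~\ref{thm:main} applies. Since $\sK\le2\max(1,\sN\sqrt{\sT}/\sM)$, $\mu\ge1$ and $\sN\ge2$, its second term is $O(\sqrt{\sT\sV})$. Together with the trivial bound $\Reg(\sT)\le2\sB\sT$, this gives \eqref{eq:cor}.

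It remains to absorb $\sB\min(\sT,\sN/\sM)$ in the three stated cases. If $\sN\le\sM\sqrt{\sT}$, it is at most $\sB\sqrt{\sT}$. If $\sigma\ge\sB\sT^{-1/4}$, it is at most $\sB\sqrt{\sT\sN/\sM}\le\sigma\sT^{3/4}\sqrt{\sN/\sM}=O(\sqrt{\sT\sV})$. Finally, if $\sN>\sM\sqrt{\sT}$ and $\sN\ge3$, then $\sV\ge\sT\sigma^2\mu^3$ and so $\Lambda\le1/(\mu\log\sN)<1$. Hence $\log\Lambda\ge0$ implies $\sN/\sM\le\max(2,\sqrt{\sT})$, and the term is at most $2\sB\sqrt{\sT}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\bP^{(0)}$ have all entries equal to $-\sB$, and obtain $\bP^{(j)}$, for $j\in[\sN]$, by changing column $j$ to $+\sB$. Each $\bP^{(j)}$ equals $\bu\bv^\top$ with $\bu$ the all-ones vector and $\bv\in\{\pm\sB\}^{\sN}$. So the conditions on $\bu$ and $\bv$ hold for every $\mu\ge1$.

Put $\tau=\min(\sT,\lfloor\sN/(2\sM)\rfloor)$, and fix the noise and the random bits of the algorithm. On $\bP^{(0)}$, the algorithm recommends at most $\sM\tau\le\sN/2$ distinct items in the first $\tau$ rounds. For every other item $j$, its run on $\bP^{(j)}$ is identical during these rounds, and every user loses $2\sB$ in each of them. Averaging over $j\in[\sN]$, the noise and the random bits shows that $\Reg(\sT)\ge\sB\tau$ on some $\bP^{(j)}$.
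\end{proof}

\end{document}
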